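# Exact Multimedia Packet Scheduling Is Intractable Even When the Priority Graph Is a Chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study how far the computation of an exactly optimal schedule for delay-sensitive media can be simplified. Fu and van der Schaar proposed to split the foresighted decision into one small problem per data unit by following a priority graph. We consider the most favorable case, in which the data units are independently decodable and share one distortion impact and one delay bound $W$, so that the graph is a chain. We first let the sizes be i.i.d. uniform on $\{1,2\}$ and make the Markov channel part of the input. For the Shannon energy function and any fixed rational discount factor in $(0,1)$, finding the optimal decision is EXPTIME-complete. Its complexity is $2^{\Theta(W)}$ up to polynomial factors, with no unproved assumption. We then make the channel constant and allow independent sizes with different distributions. For one group of pictures without discounting, the problem is PSPACE-complete under each of the Shannon, quadratic and cubic energy functions. Both bounds concern exact optimality. Finally, an example shows that the proposed separation rule can lose a factor arbitrarily close to the number of data units in a group of pictures.

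## I. INTRODUCTION

A wireless media transmitter must decide in every slot whether to spend energy now or to keep its packets and risk their expiry. The buffer state of the resulting Markov decision process (MDP) has one coordinate for each data unit (DU) in the scheduling window. Direct dynamic programming therefore takes time exponential in the window length, and much research has sought structure that avoids this cost. Table 1 places our results among the closest earlier ones.

Table 1. Results on exactly optimal scheduling

| Work | Setting | Result |
|---|---|---|
| [2][3] | Random channel, no individual deadlines | Recursion on a scalar backlog |
| [4][5] | Individual deadlines, future known | Efficient offline algorithms |
| [6] | Individual deadlines, random arrivals | MDP with exponentially many states |
| [1] | Prioritized DUs, random sizes, Markov channel | Claimed separation into single-DU problems |
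| [7] | Closed networks with many servers and classes | EXPTIME-complete |
| This paper | One FIFO queue, i.i.d. sizes, Markov channel | EXPTIME-complete |
| This paper | One FIFO queue, independent sizes, constant channel, finite horizon | PSPACE-complete |

In [2][3], a single number describes the backlog of a queue. In [4][5], packets or jobs have individual deadlines, but the optimal algorithms know the future. Random arrivals with deadlines are treated optimally in [6], at exponential cost. Theorem 1 of [1] would remove this cost. It states that when the priority graph is a chain, the optimal decision follows from one value function per DU, each with a scalar buffer argument.

The closest lower bounds that we know concern other systems. The unconditional bound of [7] uses a network of queues. The #P-hardness of single-item inventory control in [8] uses demands written in binary. Computing the optimal value of stochastic scheduling on parallel machines is shown to be #P-hard in [9], where the hardness of the policy itself is left open. None of these covers a single queue with a known service order, a convex cost and polynomially many packets.

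We show that such a queue is already intractable. The sizes of the waiting DUs form a memory, and the value of keeping one packet can carry out a computation on that memory. Hence the separation principle of [1] cannot be made exact by any other efficiently computable choice of value functions.

Several ingredients are classical. Our marginal value recursion is of the type used in sequential assignment [10]. We evaluate a computation tableau cell by cell, in the manner of [11]. Geometric weights were used in [12] to make a convex optimization problem evaluate a circuit, and quantified subset sum was used for PSPACE-hardness in [13]. Our contribution is to realize these computations in one queue whose arrivals the scheduler cannot influence.

Section II describes the model and the common tools. Sections III and IV treat Markov and constant channels, respectively. Section V evaluates the rule of [1] on an example, and Section VI concludes.

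## II. TRAFFIC MODEL AND MARGINAL PACKET VALUES

### A. Scheduling model

We use a special case of the model in [1]. Each group of pictures (GOP) contains $N$ independently decodable DUs, which arrive in consecutive slots. DU $i$ arrives at the start of slot $i$, when its size $l_i\ge1$ is revealed. It expires after slot $d_i=i+W-1$. The sizes are independent of each other and of the channel state $h_t$, which is an observed finite Markov chain. All statistics are known.

Every packet has distortion impact $q$. Sending $y$ packets yields utility $qy-\rho(h_t,y)$, where $\rho$ is increasing and convex in $y$ and $\rho(h,0)=0$. Utilities are discounted by $\alpha$. The reward of the $y$-th packet of a slot is

$$r_y=q-\rho(h_t,y)+\rho(h_t,y-1),$$

which is nonincreasing in $y$. We set $r_0=\infty$.

Replacing a buffered packet by one with a later deadline cannot hurt. It is therefore optimal to send the oldest packets first, and the priority graph is a chain. (Lemma 2 of [1] prints the deadline inequality in the opposite direction, but its proof gives priority to the earlier deadline.) Only the number of packets remains to be chosen.

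**Definition (Transmission problem):** Given an instance, a state and an integer $y$, decide whether some optimal action sends at least $y$ packets. The sizes and $W$ are written in unary, the channel chain is listed explicitly, and all other data are rationals written in binary.

### B. Marginal values

We number the packets in order of arrival and let $A_i$ be the last packet of DU $i$. Let $A(t)$ be the last packet that has arrived by slot $t$. Let $V_t(k)$ be the optimal expected utility from slot $t$ when the buffer holds the unexpired packets among $k,\dots,A(t)$. For $k\le A(t)$, define

$$v_t(k)=V_t(k)-V_t(k+1),\qquad u_t(k)=\alpha\,\mathbf E_t\,v_{t+1}(k),$$

where $\mathbf E_t$ conditions on the sizes and channel states up to slot $t$. For $k>A(t)$, set $u_t(k)=\infty$. Thus $u_t$ lists the increments of the discounted post-decision value function. Neither sequence depends on past actions.

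**Lemma 1 (Marginal value recursion):** The sequence $v_t$ is nondecreasing, takes values in $[0,q]$ and vanishes on expired packets. On unexpired packets,

$$v_t=\mathcal Tu_t,\qquad\text{where }\ \mathcal Tg(k)=\max_{y\ge0}\min\{r_y,\ g(k+y)\}.\tag{1}$$

If packet 1 heads the buffer, every optimal action sends at least $y$ packets when $r_y>u_t(y)$, and fewer than $y$ when $r_y<u_t(y)$.

**Lemma 2 (Effect of one slot):** Let $g$ be nondecreasing.

(a) If $r_{y+1}\le g(k)\le r_y$, then $\mathcal Tg(k-y)=g(k)$.

(b) Suppose $g(k-1)\le a\le g(k)\le b\le g(k+1)$, and $[a',b']=[a,b]\cap[r_{y+1},r_y]$ is nonempty. Then $\mathcal Tg(k-y)$ is the point of $[a',b']$ nearest to $g(k)$. Moreover, $\mathcal Tg(k-y-1)\le a'$ and $\mathcal Tg(k-y+1)\ge b'$.

*Proof*: Both lemmas are proved in Appendix A.

### C. Storing bits in the DU sizes

A *word* is a string $\omega\in\{0,1\}^{4n}$, with partial sums $\nu_i=\omega_1+\dots+\omega_i$. It is *valid* if each of its $n$ blocks of length four is $1001$ or $0110$. These blocks encode 1 and 0, so the $j$-th encoded bit is the affine function $\chi_j=\nu_{4j-3}-2(j-1)$. For $1\le j\le n$, put

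$$\gamma_{3j-2}=2j-1-\nu_{4j-2},\qquad \gamma_{3j-1}=4j-2-\nu_{4j-3}-\nu_{4j-1},\qquad \gamma_{3j}=2j-\nu_{4j},$$

and let $\Gamma=\sum_{m=1}^{3n}(4n+1)^{3n-m}\gamma_m$.

**Lemma 3 (Validity test):** $\Gamma$ is an integer affine function in which every $\nu_i$ has coefficient at most $-1$. It vanishes exactly on valid words, and complementing a word negates it. If the first $j-1$ blocks are valid, seven of the invalid choices of block $j$ force $\Gamma>0$ and the other seven force $\Gamma<0$.

*Proof*: Each $\gamma_m$ is a sum of one or two terms $i/2-\nu_i$, and each $i$ occurs once overall. Hence complementation negates $\gamma_m$, and $|\gamma_m|\le4n$. The first nonzero $\gamma_m$ therefore determines the sign of $\Gamma$. After $j-1$ valid blocks, the three forms of block $j$ all vanish exactly on $1001$ and $0110$, and complementing that block negates all three. ∎

## III. PACKET SCHEDULING OVER MARKOV CHANNELS

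In this section, a rational $\alpha\in(0,1)$ is fixed. One DU arrives in every slot, and its size is 1 or 2 with equal probability. We take $q=2$ and $\rho(h,y)=(2^y-1)/G(h)$, which is the energy function of the simulations in [1]. Here $G(h)$ is the gain in state $h$, and distinct states may have the same gain.

### A. A recursion that simulates a Turing machine

A *network* is a finite set of gates $g$, each defining a function $F_g$ on the $n$-bit integers. It has a parameter $\varepsilon>0$ and two kinds of gates.

An *input gate* has $F_g(X)=\ell_g(X)^+$, where $\ell_g$ is affine in the bits of $X$ and $\ell_g(X)\le1/2$. An *internal gate* has a list of edges $e=(g_e,\delta_e,w_e)$, with $1\le\delta_e\le2^{n-1}$ and $w_e=\pm1$. Its value is 0 for $X<2^{n-1}$, and otherwise

$$F_g(X)=\varepsilon\,\Sigma_g(X)^+,\qquad \Sigma_g(X)=\sum_e w_eF_{g_e}(X-\delta_e).\tag{2}$$

For internal gates, we define $\ell_g(X)$ as the top bit of $X$ minus 1.

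**Lemma 4 (Simulation):** Fix a deterministic one-tape machine that halts on its starting cell. Suppose that it halts on input $x$ within $2^m$ steps, where $m\ge|x|\ge1$. In time polynomial in $m$, one can construct a network with $n=2m+3$, an internal gate $g^*$ and an integer $X^*\ge2^{n-1}$ with the following property. For every $\varepsilon>0$, $\Sigma_{g^*}(X^*)$ is positive if $x$ is accepted and negative otherwise.

*Proof*: Given in Appendix B.

### B. Channel construction

We use two kinds of channel states. A state of *price* $\theta\in[0,1]$ has gain $1/(2-\theta)$. Then $r_1=\theta$ and $r_2\le0$, so (1) becomes

$$v_t(k)=\max\{u_t(k),\ \min\{\theta,u_t(k+1)\}\}.\tag{3}$$

A state of price 0 is *idle*, and gives $v_t=u_t$. A state of *shift* $s$ has gain $2^{s-1}$, so that $r_s=1$ and $r_{s+1}=0$. We set

$$W=24n+5,\qquad\kappa=\alpha^W,\qquad\mu=\kappa/2,\qquad\pi=2^{-4n}.$$

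A small number $\eta\in(0,\mu]$ is chosen below.

*Modes:* A mode $(g,\beta,\delta,\sigma)$ consists of a gate $g$, signs $\beta,\sigma\in\{\pm1\}$, and a number $\delta$ that is 0 or some $\delta_e$. It has two channel states, visited consecutively, with prices $\alpha\mu$ and $\mu+\beta\eta$.

To describe a visit, we number the slots so that these states occupy slots $8n$ and $8n+1$, and the packets so that $A_0=2$. The sizes minus one of DUs $1,\dots,4n$ form the *old word*. Those of DUs $4n+1,\dots,8n$ form the *new word*. We only analyze visits whose old word is valid, and write $X$ for the integer it encodes. The visit is *matched* if the new word is valid and encodes $X'=X-\delta$.

*Score:* Let $S_i=l_1+\dots+l_i$ for $i\le8n$. The partial sums of the two words are $S_i-i$ and $S_{4n+i}-6n-i$. Through these expressions,

$$\Lambda(S)=\beta\ell_g(X')+B_1\sigma(X'-X+\delta)+B_2\Gamma_{\rm new}+B_3\Gamma_{\rm old}$$

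is an affine function of $S$. We choose $B_1,B_2,B_3$ in this order. Each exceeds by 2 a bound on the sum of the preceding terms. The bound covers both the absolute coefficients of that sum and its absolute value on $[0,16n+1]^{8n}$. Lemma 3 then gives four properties:

1. $\Lambda(S)=\lambda_0-\sum_i\lambda_iS_i$, with $\lambda_i\ge0$ for $i\ge1$.
2. $\Lambda(S+\mathbf 1)\le-2$ and $\Lambda(S-\mathbf 1)\ge2$.
3. In a matched visit, $\Lambda(S)=\beta\ell_g(X')$.
4. Otherwise $|\Lambda(S)|\ge2$. Its sign is that of $\Gamma_{\rm new}$ if the new word is invalid, and that of $\sigma(X'-X+\delta)$ if it is valid.

*Branches:* After slot $8n+1$, the channel enters one of the following paths, each of which has its own states.

- *Probe* $(i,j)$, for $1\le i\le8n$ and $0\le j\le16n+2$. Its first $j$ states have prices $\kappa\alpha^{-1},\dots,\kappa\alpha^{-j}$. It then idles through slot $d_i$, visits a state of shift $2W$, and enters the mode $(g^*,1,0,1)$.
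- *Continuation* $(e,\sigma')$, for each edge $e$ of $g$ and $\sigma'=\pm1$. It visits a state of shift $6n-1$, idles, and enters the mode $(g_e,\beta w_e,\delta_e,\sigma')$ in slot $12n$.

*Probabilities:* Let $E$ be the largest number of edges at a gate. Each continuation has probability $p=\eta/(16E)$, and we associate with it the constant

$$\bar C_e=\alpha^{4n}\big(\mu+\eta\beta w_e(1-\pi)/2\big)\in[0,1].$$

For $1\le j\le16n+1$, probe $(i,j)$ has probability $\eta\lambda_i/\kappa$. Probe $(1,16n+2)$ has the probability $p_1$ determined by

$$\kappa p_1+\eta(16n+1)\sum_{i\ge1}\lambda_i+\sum_{e,\sigma'}p\,\bar C_e=\mu+\eta\lambda_0.\tag{4}$$

Probe $(1,0)$ receives the remaining probability. The last two probabilities are within $\eta\,2^{{\rm poly}(m)}$ of $1/2$. Hence one $\eta$ with polynomially many bits makes the distribution valid in all modes. The whole chain is constructed in polynomial time.

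**Lemma 5 (The buffer evaluates the network):** Let $\varepsilon=2p\pi\alpha^{4n}$. In every matched visit,

$$v_{8n}(1)=\alpha\big(\mu+\eta\beta F_g(X')\big).$$

If in addition $g$ is internal, $\beta=1$ and $X'\ge2^{n-1}$, then $u_{8n}(1)=\alpha\big(\mu+\eta\varepsilon\Sigma_g(X')\big)$.

*Proof*: Given in Appendix C.

Informally, the arrivals guess the next argument of recursion (2). Wrong guesses contribute a known constant on average, which (4) cancels.

### C. Exponential lower bound

**Theorem 1 (Complexity over Markov channels):** Under the assumptions of this section, with $W$ and the channel chain as input, the transmission problem is EXPTIME-complete, already for $y=1$. On inputs of length $L$, it can be solved in time $2^{O(W)}{\rm poly}(L)$. There is a constant $c>0$ such that no deterministic algorithm solves it in time $2^{cW}{\rm poly}(L)$.

*Proof*: There are at most $3^W$ buffer states and at most $3^W$ actions in each state. The linear program for a discounted MDP therefore gives the upper bound.

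For hardness, take a language in EXPTIME and apply Lemma 4 with $m$ polynomial in $|x|$. Start in the mode $(g^*,1,0,1)$. Let the buffer hold DU 0, of size 2, followed by two words that both encode $X^*$. This visit is matched, and $r_1=\alpha\mu$. By Lemmas 1 and 5, every optimal action sends nothing if $x$ is accepted, and sends a packet otherwise. Since EXPTIME is closed under complement, hardness follows.

By the time hierarchy theorem [14], some language is decidable in time $2^{O(|x|)}$ but not in time $O(2^{|x|})$. For this language, the reduction has $W=O(|x|)$ and $L={\rm poly}(|x|)$. A sufficiently small $c$ thus gives the last assertion. ∎

*Remark 1*: The theorem does not restrict the form of the scheduler. Any deterministic scheme that builds its tables and makes a decision in polynomial time is suboptimal in some state of some instance. This includes schemes whose value functions couple several DUs.

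*Remark 2*: The theorem cannot be extended to inverse-polynomial additive accuracy. For fixed $\alpha$, looking ahead $O(\log(1/\epsilon))$ slots determines the marginal values within $\epsilon$. This involves only ${\rm poly}(1/\epsilon)$ arrival patterns.

## IV. PACKET SCHEDULING OVER A CONSTANT CHANNEL

Section III placed the program in the channel. We now show that random DU sizes alone make the problem hard.

Fix a rational-valued energy function $\rho(y)$ that is computable in time polynomial in $y$. We call it *admissible* if $c_y=\rho(y)-\rho(y-1)$ is positive and the differences $c_{y+1}-c_y$ are positive and nondecreasing. Examples are $2^y-1$, $y^2$ and $y^3$. We consider one GOP and $\alpha=1$.

### A. Traffic construction

Let $n'=6n+2$, $N=n'+9$, $W=N+4n'^2$ and $\Delta_i=W-N+i$. Large integers $J,K,k_0$ are chosen last. We put

$$q=c_{J+K},\qquad\varrho_j=r_{J+j}.$$

Thus $\varrho_K=0$ and $\varrho_j>0$ for $j<K$. We call $[\varrho_{j+1},\varrho_j]$ *band* $j$. By admissibility, the ratio $\varrho_j/\varrho_{j+1}$ increases with $j$ for $j<K-1$.

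The sizes are $l_1=k_0+J\Delta_1+\xi_1$ and $l_i=J+\xi_i$ for $i\ge2$. In this section $S_i=\xi_1+\dots+\xi_i$, so that $A_i=k_0+J\Delta_i+S_i$. We use the moving coordinates

$$\hat v_t(x)=v_t\big(k_0+x-J(N-t)\big),\qquad\hat u_t=\mathbf E_t\hat v_{t+1}.$$

In these coordinates, Lemma 2 moves the values in band $j$ by $j$ positions to the left. We only track positions $x\le0$. They belong to DU 1, which we may imagine extended at its front, since $v_t(k)$ does not depend on earlier packets.

Some outcomes of the sizes are designated as *bursts*, and a history without a burst is *regular*. The first $n'$ DUs include $4n$ *data DUs*, and DU 1 is not one of them. On regular histories,

$$\xi_i=4(n'-i+1)+\begin{cases}\text{a fair bit}&\text{for a data DU},\\0&\text{otherwise},\end{cases}\qquad i\le n'.$$

The later DUs will satisfy $S_i\le S_{n'}$ on regular histories. The fair bits form a word with partial sums $\nu_1,\dots,\nu_{4n}$, and we set $\nu_0=0$. Square brackets around a condition denote its indicator.

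**Lemma 6 (Bursts and steps):**

(a) If $S_t\ge KW$, then $\hat v_t(x)=0$ for all $x\le0$.

(b) For $0\le m\le4n$, there are integers $s_m\le-8n-5$ and $3\le j_m<4n'$, independent of $J$ and $K$, such that on regular histories

$$\hat v_N(s_m+z)=\varrho_{j_m+1}+(\varrho_{j_m}-\varrho_{j_m+1})\,[z>\nu_m],\qquad|z|\le8n+5.\tag{5}$$

*Proof*: Given in Appendix D.

We call (5) *step* $m$. Its *range* is band $j_m$.

### B. Operations performed by random sizes

A sequence $g$ has a *signal* at $x$, with *range* $[a,b]$ and *content* $f\in[0,1]$, if on regular histories

$$g(x-1)\le a,\qquad g(x)=a+(b-a)f,\qquad g(x+1)\ge b.$$

Here $x$ and $a<b$ are deterministic, and $f$ depends only on the data bits. Let $R=\varrho_{4n'-1}/\varrho_{4n'}$. An interval $[P,Q]$ has *depth* $p\ge4n'$ if $P\ge\varrho_p$ and $Q\le RP$. The range of every step has depth $4n'$.

We use two devices. In each, $H$ is large enough that a burst following a regular history gives $S_t\ge KW$.

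*Trigger:* With probability $1-\varphi$, the DU bursts and $\xi_t$ is increased by $H$. For $t>n'$, its regular value is $\xi_t=0$.

*Selector pair:* Let $1\ge\varphi_1\ge\dots\ge\varphi_M>0$, and let $\pi_1,\dots,\pi_M>0$ have sum at most 1. The first DU has $\xi_{t-1}=-H(M-s)$ with probability $\pi_s$. With the remaining probability it bursts, with $\xi_{t-1}=H$. Independently, the second DU has $\xi_t=Hs'$, where $s'\in\{0,\dots,M\}$ and $\Pr(s'\le M-s)=\varphi_s$ for every $s$. It bursts if $s+s'>M$. The total $H(s+s'-M)$ is then at least $H$, and otherwise it is nonpositive.

**Lemma 7 (Cutting and mixing):** Let $K$ exceed all depths involved by at least 2.

(a) Suppose that the ranges of the tracked signals of $\hat v_t$ lie in one interval of depth $p$, and that $c$ is interior to exactly one of them. A trigger at $t$ yields in $\hat v_{t-1}$ this signal truncated to its part below $c$ or above $c$, whichever we choose to keep. The other signals retain their contents. All ranges are scaled by one factor and lie in an interval of depth $p+1$. Ranges below $c$ enter band $p$ and move by $p$ positions. Ranges above $c$ enter band $p-1$ and move by $p-1$.

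(b) Take $M$ steps or signals of $\hat v_t$, with repetitions allowed, whose ranges have depth $p$. Choose integers $i_s\ge p$ and rational weights $\lambda_s>0$. A selector pair at $t-1,t$ makes $\hat u_{t-2}$ a sum of $M$ sequences. The $s$-th contains the $s$-th piece, moved left by $i_s$ and scaled so that its range has length $\zeta\lambda_s$, for a common $\zeta>0$. With $i^*=\max_si_s$, the sum of these ranges lies in band $i^*$ and has depth $i^*+1$.

*Proof*: Given in Appendix D.

In (b), Lemma 2 carries any signal of $\hat u_{t-2}$ within the summed range to $\hat v_{t-2}$, moved left by $i^*$.

### C. Completeness for polynomial space

**Theorem 2 (Complexity over a constant channel):** Fix an admissible energy function. Consider one GOP with $\alpha=1$, where $q$, $W$ and the distributions of the independent DU sizes are the input. The transmission problem is PSPACE-complete, already for the first slot of the GOP.

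*Proof*: Given in Appendix E.

*Remark 3*: If the GOP repeats with period at least $N+W$, different GOPs do not interact. The decision in our reduction has a margin of at least $2^{-{\rm poly}(n)}$. Hence the hardness also holds in the periodic discounted model of [1], with $\alpha=1-2^{-{\rm poly}(n)}$.

## V. PERFORMANCE OF THE SEPARATED SCHEDULER

The margins in Theorems 1 and 2 are small. The particular rule in Eqs. (8)–(9) of [1], however, can fail by a large factor.

Take $q$ and $\rho$ as in Section III. Let each GOP have $N$ one-packet DUs, with $W=N$ and period $2N$. The channel is a deterministic cycle. Slot $t<N$ has price $(1-\epsilon)\alpha^{N-t}/2$, slot $N$ has price $1/2$, and the other slots have $r_1<0$.

No arriving DU has priority over an older one, so Eq. (9) of [1] values each DU as if it were alone. Every DU therefore waits for slot $N$, where only one packet is worth sending. The rule earns $\alpha^{N-1}/2$ per GOP, discounted to its first slot. Sending each packet on arrival earns at least $(1-\epsilon)N$ times as much. Thus Theorem 1 of [1] does not hold as stated.

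This example alone would leave room for a repair. With deterministic sizes and oldest-first service, the phase of the GOP and the total backlog determine the buffer, so the MDP has polynomial size. Theorems 1 and 2 show that random sizes remove this possibility, unconditionally for Markov channels and unless P = PSPACE for a constant channel.

## VI. CONCLUSIONS

A priority graph determines the order of transmission, but choosing the amount to transmit remains hard even for a chain. With a general Markov channel and i.i.d. sizes, the exponential dependence of dynamic programming on the window length is necessary for exact decisions. With a constant channel and independent sizes, a single GOP is PSPACE-complete. The first construction uses a channel chain that grows with $W$, and the second uses different size distributions within a GOP. The case of a fixed channel chain together with i.i.d. sizes is not settled here.

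## APPENDIX

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* An extra packet can be ignored, and omitting its transmission loses at most $q$. Hence $0\le v_t\le q$.

Suppose that $u_t$ is nondecreasing and packet $k$ is unexpired, and let $m=A(t)-k+1$. Up to a term independent of $k$, Bellman's equation reads

$$V_t(k)=\max_{0\le y\le m}\Big\{\sum_{i=1}^yr_i+\sum_{j=k+y}^{A(t)}u_t(j)\Big\}.$$

This is the sum of the $m$ largest entries of the two sorted lists $(r_i)_{i\ge1}$ and $(u_t(j))_{j\le A(t)}$. So $v_t(k)$ is the $m$-th largest entry, which is nondecreasing in $k$. It is at least $\theta$ exactly when $r_y\ge\theta$ and $u_t(k+y)\ge\theta$ for some $y$. This proves (1).

Monotonicity follows by backward induction for finite horizons, and by taking limits for discounted problems. Finally, when $k=1$, the maximand has nonincreasing increments $r_y-u_t(y)$, which gives the decision rule. ∎

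*Lemma 2.* In (a), the term of index $y$ in $\mathcal Tg(k-y)$ equals $g(k)$. Earlier terms are at most $g(k)$, and later terms are at most $r_{y+1}\le g(k)$.

In (b), the term of index $y$ is $\min\{r_y,g(k)\}\ge a$, and earlier terms are at most $a$. Later terms are at most $r_{y+1}$, with equality at index $y+1$. This gives the value at $k-y$. At $k-y-1$, every term is at most $\max\{a,r_{y+1}\}=a'$. At $k-y+1$, the term of index $y$ is at least $\min\{r_y,b\}=b'$. ∎

### B. Proof of Lemma 4

Let the content of a cell include the machine state when the head is there, and let halting configurations persist. A cell's content is determined by three adjacent contents one step earlier. Put $\tau=2^m$, $D=4\tau$ and

$$X(t,i)=2^{n-1}+(t-1)D+i,\qquad0\le t\le\tau,\quad0\le i\le2(\tau-t).$$

This $n$-bit integer represents cell $i+t-\tau$ at time $t$. Its top bit is 0 exactly when $t=0$.

For each input cell $j\in\{0,\dots,|x|-1\}$, take an input gate $I_j(X)=\frac12[X=X(0,\tau+j)]$. Its affine function is $(1-\text{Hamming distance})/2$. Take also an input gate $I(X)=\frac12[X<2^{n-1}]$.

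For each content $a$, let $Z_a$ abbreviate the sum of the following terms:

- the gates $I_j$ whose cells initially contain $a$;
- $I-\sum_jI_j$, if $a$ is blank;
- the internal gates indexed by triples of contents that produce $a$.

The gate of a triple $(a_0,a_1,a_2)$ has

$$\Sigma(X)=\sum_{s=0}^2Z_{a_s}(X-D+s)-2\sum_aZ_a(X-D),$$

where integer weights are obtained by repeating edges.

We claim that $Z_a(X(t,i))$ equals $\varepsilon^t/2$ if the represented cell contains $a$, and 0 otherwise. This holds for $t=0$. For $t\ge1$, the input gates vanish. By induction, the displayed sum is $\varepsilon^{t-1}/2$ for the correct triple and nonpositive for all others, which proves the claim.

Finally, let $X^*=X(\tau,0)+1$ and $\Sigma_{g^*}(X)=\sum_a\pm Z_a(X-1)$, with the plus sign exactly for accepting contents. ∎

### C. Proof of Lemma 5

*Probes.* Condition on probe $(i,j)$, and put $\theta_t=\kappa\alpha^{8n+1-t}$. Packet 1 has deadline at least $W-2=24n+3$, so it is unexpired in all $j$ priced slots.

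In slot $d_i+1$, the buffer has at most $2W$ packets and $r_{2W}=1$. Hence packet $A_i+1$ has marginal value at least 1, while all earlier packets have expired. Go backward through the idle slots to $t=8n+2+j$. There $v_t(k)=0$ for $k\le A_i$, and $v_t(A_i+1)\ge\alpha^{d_i+1-t}\ge\theta_t$.

Now apply (3) backward. When $s$ priced slots remain,

$$v_t(k)=\theta_t\,[k+s>A_i]\quad(1\le k\le A_i),\qquad v_t(A_i+1)\ge\theta_t.$$

We have $A_i=S_i+2\ge3$. For $k\in\{1,2,3\}$, the conditional value of $u_{8n+1}(k)$ is therefore $\kappa\,[j>S_i+2-k]$.

Since $0\le S_i+2-k\le16n+1$, this value is 0 for $j=0$ and $\kappa$ for $j=16n+2$. Its sum over $1\le j\le16n+1$ is $\kappa\big(16n+1-(S_i+2-k)\big)$.

*All branches together.* Let $C_{e,\sigma'}(k)\in[0,2]$ be the conditional value of $u_{8n+1}(k)$ on a continuation. By (4),

$$u_{8n+1}(k)=\mu+\eta\,\Lambda\big(S+(2-k)\mathbf 1\big)+\eta R_k,\qquad R_k=\frac p\eta\sum_{e,\sigma'}\big(C_{e,\sigma'}(k)-\bar C_e\big).$$

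The choice of $p$ gives $|R_k|\le1/4$. Property 2 yields $u_{8n+1}(1)\le\mu-\eta$ and $u_{8n+1}(3)\ge\mu+\eta$. Write $u_{8n+1}(2)=\mu+\eta z$, where $z=\Lambda(S)+R_2$.

*The two states of the mode.* If $\beta=1$, then (3) gives

$$v_{8n+1}(1)=\mu+\eta\min\{1,z\},\qquad v_{8n+1}(2)\ge\mu.\tag{6}$$

If $\beta=-1$, it gives $v_{8n+1}(1)\le\mu$ and $v_{8n+1}(2)=\mu-\eta\min\{1,-z\}$. Applying (3) with price $\alpha\mu$, we obtain in both cases

$$v_{8n}(1)=\alpha(\mu+\eta\beta O),\qquad O=\big(\mathbf E_{8n}\min\{1,\beta z\}\big)^+\in[0,1].\tag{7}$$

In an unmatched visit, Property 4 gives $O=[\beta\Lambda(S)>0]$. In a matched visit, $\beta z\le3/4$, so

$$O=\big(\ell_g(X')+\beta\,\mathbf E_{8n}R_2\big)^+.\tag{8}$$

*Induction on $X'$.* We show that $O=F_g(X')$ in every matched visit. An input gate has $R_2=0$. An internal gate with $X'<2^{n-1}$ has $\ell_g(X')=-1$, so $O=0$. In the remaining case, $\ell_g(X')=0$ and $0\le X'-\delta_e<X'$ for every edge.

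On continuation $(e,\sigma')$, the new word becomes the old word of the next visit, and packet $6n+1$ becomes its packet 1. Let $O'$ be the quantity in (7) for that visit. Its marginal value in (7) lies in $[0,1]$. Lemma 2(a) therefore applies to the shift state, and

$$\mathbf E_{8n}C_{e,\sigma'}(2)=\alpha^{4n}\big(\mu+\eta\beta w_e\,\mathbf EO'\big).$$

The next word is uniformly distributed. With probability $\pi$ it is matched, and then $O'=F_{g_e}(X'-\delta_e)$ by induction. Among the unmatched choices of word and sign $\sigma'$, exactly half have $O'=1$ and the rest have $O'=0$. Indeed, invalid words pair off by complementation, and valid unmatched words pair off by changing $\sigma'$.

The average of $O'$ is thus $(1-\pi)/2+\pi F_{g_e}(X'-\delta_e)$. Subtracting $\bar C_e$ and summing gives

$$\beta\,\mathbf E_{8n}R_2=2p\pi\alpha^{4n}\sum_ew_eF_{g_e}(X'-\delta_e)=\varepsilon\Sigma_g(X').$$

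Now (8) completes the induction, and (6) gives the formula for $u_{8n}(1)$. ∎

### D. Proofs of Lemmas 6 and 7

*Lemma 6.* (a) Since $r_y\le0$ for $y\ge J+K$, (1) gives $v_s(k)\le u_s(k+J+K)$. Iterate this $W$ times, starting from position $x\le0$ in slot $t$. We reach packet $k_0+J\Delta_t+x+KW\le A_t$ in slot $t+W$, and that packet has expired.

(b) No DU arrives after slot $N$, so every $v_N(k)$ is 0 or a reward $r_y$. For $r_y>0$, we have $v_t(k)\ge r_y$ exactly when $k$ is unexpired and $u_t(k+y)\ge r_y$. Iterating, $v_N(k)\ge r_y$ exactly when $k+y\Delta_i>A_i$ for all $i$. Hence, for $1\le j<K$,

$$\hat v_N(x)\ge\varrho_j\iff x>\max_i\,(S_i-j\Delta_i).\tag{9}$$

Let $i$ be the $m$-th data DU, or DU 1 if $m=0$. Put $j_m=4(n'-i)+3$ and let $|j-j_m|\le1$. The increments $\xi_{i'}-j$ of the maximand are nonnegative for $i'\le i$ and negative for $i<i'\le n'$. Later DUs have $S_{i'}\le S_{n'}$. So the maximum in (9) is attained at $i$.

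The three thresholds are $s_m+\nu_m$ and $s_m+\nu_m\pm\Delta_i$, where $s_m=S_i-\nu_m-j_m\Delta_i$ is deterministic. Since $\Delta_i>4n'^2>12n+5$, this gives (5). Also, $s_m\le2n'(n'+1)-12n'^2\le-8n-5$. ∎

*Lemma 7.* Every band of index at least $4n'-1$ has ratio at least $R$.

(a) Choose $\varphi=\varrho_p/c\le1$. By Lemma 6(a), $\hat u_{t-1}$ is $\varphi$ times the regular value of $\hat v_t$ at the tracked positions. The scaled interval contains $\varrho_p$ and has ratio at most $R$. It therefore lies in $[\varrho_{p+1},\varrho_{p-1}]$. Apply Lemma 2(b).

(b) Let $[P_s,Q_s]$ be the range of piece $s$. Put $\varphi_s=\varrho_{i_s}/Q_s\le1$, and relabel the pieces so that these factors are nonincreasing. Given outcome $s$ of the first DU, the history stays regular with probability $\varphi_s$. So $\hat u_{t-1}$ contains piece $s$ scaled into band $i_s$. By Lemma 2, $\hat v_{t-1}$ contains it moved by $i_s$.

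Averaging over the first DU gives the stated sum, since its burst contributes zero. Choose $\pi_s$ proportional to $\lambda_s/(\varphi_s(Q_s-P_s))$. The summed range has ratio at most $R$, and its upper end is $\sum_s\pi_s\varrho_{i_s}$. Normalize this to $\varrho_{i^*}$. Then $\sum_s\pi_s\le1$, because $\varrho_{i_s}\ge\varrho_{i^*}$, and the summed range lies in band $i^*$. ∎

### E. Proof of Theorem 2

*Membership.* The Bellman recursion has polynomial depth. Its values have a common denominator of polynomial length. Depth-first evaluation therefore uses polynomial space.

*Source problem.* Deciding a quantified 3-CNF formula is PSPACE-complete [15]. Add two innermost existential slack bits for each clause, and define

$$\Phi=\sum_i4^i\big(\text{number of true literals in clause }i+\text{its two slack bits}-3\big).$$

Each bracket lies in $[-3,2]$, so $\Phi=0$ exactly when all brackets vanish. The formula is thus equivalent to $Q_1\chi_1\cdots Q_n\chi_n\,[\Phi(\chi)=0]$.

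Regard $\Phi$ as an affine function of $\nu$, as in Section II.C. Choose an integer $B$ exceeding its absolute coefficients and its absolute value on $[0,4n]^{4n}$. Then

$$\Lambda_\pm=B\Gamma\pm\Phi=\text{const}-\sum_{m=1}^{4n}\lambda_m^\pm\nu_m,\qquad\lambda_m^\pm>0.$$

Choose $L\ge2$ with $|\Lambda_\pm|\le L$ on all words, and put $\lambda_0^\pm=2L$.

*Order of the DUs.* DU 1 is deterministic and DU 2 is a trigger. For each $j=1,\dots,n$, two triggers are followed by the four data DUs of block $j$. The last nine DUs are a trigger, a selector pair with $M=2$, four triggers and a final selector pair.

We take $H=KW$ up to and including the first pair, and $H=2KW$ afterwards. This suffices because the first pair lowers $S$ by at most $KW$. We now follow the marginal values backward from slot $N$.

*Step 1: Two linear forms.* Choose positions $x_-$ and $x_+=x_-+4n+3$. In the final pair, use one piece for each sign, each $0\le m\le4n$ and each $0\le j\le4n+1$. It is step $m$, with weight $\lambda_m^\pm$ and displacement $s_m+j-x_\pm$. We take $x_-$ negative enough that all displacements are at least $4n'$.

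Let $e\in\{-1,0,1\}$. At $x_\pm+e$, the pieces of the opposite sign are constant. The pieces of the same sign contribute

$$\sum_{j=0}^{4n+1}[j+e>\nu_m]=4n+1-\nu_m+e.$$

Hence, for deterministic constants $C_\pm$,

$$\hat u_{N-2}(x_\pm+e)=C_\pm+\zeta\Big(\Lambda_\pm+e\sum_{m=0}^{4n}\lambda_m^\pm\Big).$$

Since $\lambda_0^\pm=2L$, these are two signals with ranges $[C_\pm-\zeta L,\ C_\pm+\zeta L]$. Both lie in the summed range of Lemma 7(b), because the values at $x_\pm-1$ and $x_\pm+1$ do. By monotonicity, the range at $x_-$ lies below the range at $x_+$. Both signals pass to $\hat v_{N-2}$.

*Step 2: The equality test.* The four triggers cut the two ranges to $[C_\pm-\zeta,C_\pm]$, up to scaling. Since $\Lambda_\pm$ are integers, the contents become $[\Lambda_+\ge0]$ and $[\Lambda_-\ge0]$.

The pair with $M=2$ moves both signals to one position, with equal weights. Their sum is a signal whose content is the average of the two indicators. The preceding trigger keeps the upper half of its range. The content becomes

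$$f_n=[\Lambda_+\ge0\text{ and }\Lambda_-\ge0].$$

This equals $[\Phi(\chi)=0]$ on valid words and $[\Gamma>0]$ on invalid words.

*Step 3: The quantifiers.* Suppose that the content $f_j$ depends on the first $j$ blocks as follows. If they are valid, it is the truth value of the formula with $\chi_1,\dots,\chi_j$ fixed. Otherwise it is $[\Gamma>0]$, which these blocks determine by Lemma 3.

After a cut, the range lies in one band. By Lemma 2(b), the four data DUs of block $j$ therefore only move the signal and average its content. If the first $j-1$ blocks are valid, Lemma 3 shows that the average is

$$\frac{7+f_j|_{\chi_j=0}+f_j|_{\chi_j=1}}{16}.$$

Otherwise the average is $[\Gamma>0]$. The two triggers keep the part of the range corresponding to contents $[7/16,8/16]$ if $Q_j=\exists$, and to $[8/16,9/16]$ if $Q_j=\forall$. The resulting content $f_{j-1}$ has the same form. Thus $\hat v_2$ has a signal whose content $f_0$ is the truth value of the formula.

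*Step 4: The decision.* Let this signal have position $x$ and a range of depth $p$. Choose the trigger at DU 2 to scale the midpoint of the range to $\varrho_p$. Set $y=J+p$ and $k_0=y-x+J(N-2)$, so that $\hat u_1(x)=u_1(y)$.

Then $u_1(y)>r_y$ if the formula is true, and $u_1(y)<r_y$ if it is false. By Lemma 1, the transmission problem decides the negated formula. PSPACE is closed under complement, so hardness follows once the instance has polynomial size.

*Size.* All positions, displacements and depths are polynomially bounded, and none depends on $J$, $K$ or the values $\varrho_j$. We fix them first. We then choose $K$ to exceed all depths by 2, which fixes $H$. Next we choose $J>\max|\xi_i|$, which makes all sizes positive and fixes $q$ and $k_0$. These sizes are polynomially bounded.

There are only two mixing operations. After either one, each cut point is a common scale factor times a combination of the unscaled range endpoints, with rational coefficients of polynomial length. Each trigger resets this scale factor to some $\varrho_p$ divided by the unscaled cut point. Hence all probabilities have polynomial length and are computable in polynomial time. ∎

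## REFERENCES

[1] F. Fu and M. van der Schaar, "Structural solutions to dynamic scheduling for multimedia transmission in unknown wireless environments," arXiv:1008.4406, 2010.

[2] F. Fu and M. van der Schaar, "Structure-aware stochastic control for transmission scheduling," arXiv:1003.2471, 2010.

[3] A. Fu, E. Modiano, and J. N. Tsitsiklis, "Optimal transmission scheduling over a fading channel with energy and deadline constraints," *IEEE Trans. Wireless Commun.*, vol. 5, 2006.

[4] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. FOCS*, 1995.

[5] W. Chen, U. Mitra, and M. J. Neely, "Energy-efficient scheduling with individual packet delay constraints over a fading channel," *Wireless Networks*, vol. 15, 2009.

[6] B. Gaujal, A. Girault, and S. Plassart, "Dynamic speed scaling minimizing expected energy consumption for real-time tasks," *J. Scheduling*, vol. 23, 2020.

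[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[8] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi, "A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand," *Math. Oper. Res.*, vol. 34, 2009.

[9] B. Moseley, K. Pruhs, M. Uetz, and R. Zhou, "Minimizing completion times of stochastic jobs on parallel machines is hard," arXiv:2601.17425, 2026.

[10] C. Derman, G. J. Lieberman, and S. M. Ross, "A sequential stochastic assignment problem," *Management Science*, vol. 18, 1972.

[11] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[12] L. M. Goldschlager, R. A. Shaw, and J. Staples, "The maximum flow problem is log space complete for P," *Theoret. Comput. Sci.*, vol. 21, 1982.

[13] J. Fearnley and M. Jurdziński, "Reachability in two-clock timed automata is PSPACE-complete," *Inform. Comput.*, vol. 243, 2015.

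[14] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, vol. 117, 1965.

[15] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.
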